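# One Locally Correct Model Suffices for Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that in online reinforcement learning a model class only has to be correct where one good policy goes. Suppose that, among $N$ policy–model pairs, one has a model that is exact on the state-action pairs its policy visits. That model may be arbitrary elsewhere, and the other models may be arbitrary everywhere. We give an algorithm whose regret against that policy over $K$ episodes is $\tilde O(\sqrt{CK\log N})$, where $C$ is the coverability of the policies summed over the horizon. It needs no value function class and no density ratio class. The rate is minimax optimal up to logarithms, even for classes that contain the true dynamics. If the model is inexact but comes with a valid error bound, the extra loss per episode is at most five times that bound, accumulated along the comparator's own trajectories. Lower bounds show that interaction is necessary and that small average error cannot replace the error bound.

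## 1 Introduction

Dynamics models are usually accurate in one operating regime and unreliable outside it. A good policy may never leave that regime. It is therefore natural to ask for guarantees that depend only on how accurate the model is along that policy.

Dong, Flet-Berliac, Nie and Brunskill (2023) call this *local misspecification* and propose it as a route to best-in-class results. They select a policy and a model jointly from offline data, and their Theorem 4 charges dynamics error only along the comparator. However, it also charges the error of a value function class *at the policy the algorithm returns*, and the error of an estimated behavior distribution. The returned policy is not known in advance, so the first charge is in effect an assumption about every policy. They also point out that online guarantees require accuracy even on state-action pairs that only poor policies visit.

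This leaves the basic question open: is one locally correct model enough by itself? Two obstacles stand in the way. First, in a large state space no state need be seen twice, so a stochastic model cannot be checked on its own. Second, likelihoods cannot be compared across models, because the right model may fit terribly outside its region. Running each policy separately avoids both obstacles but costs $N$ episodes rather than $\log N$.

We show that the answer is yes once the learner can interact. When a policy earns less than its model promised, its value function witnesses a prediction error. At each step we use that witness against all models that claim at least as much accuracy at the current state-action pair. Either these models agree with the one being run and share its error, or they contradict one another and can be penalized whatever happens next. Coverability ensures that they usually carry enough weight for the penalty to matter.

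Our contributions are as follows. Theorem 4 is an oracle inequality whose misspecification term involves only the comparator and is not multiplied by coverability or any dimension. A variant places no coverage assumption on the environment. Corollary 6 applies the theorem to the policy and model classes of Dong et al., giving an online counterpart of their bound without the value-class and behavior-estimation terms. Theorem 7 shows that both terms of the oracle inequality are necessary and that small average error is not sufficient. Proposition 8 shows that no such guarantee is possible offline.

## 2 Related Works

Most online guarantees under misspecification assume a uniform error bound (Jin et al. 2020). Amortila, Cao and Krishnamurthy (2024) remove the amplification of this error by coverage, but keep the uniform bound. Li and Yang (2023) allow errors that are small on average under every policy. Ross and Bagnell (2012) measure error on a distribution that includes the learner's own policies. The transfer error of Agarwal et al. (2020) is measured under the comparator, but it is the error of a fit to the learner's data.

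Another line of work studies exploration under coverability. It assumes Bellman completeness (Xie et al. 2023), realizable density ratios and $Q^\star$ (Amortila et al. 2024), or realizable $Q^\star$ and resets (Mhammedi, Foster and Rakhlin 2024). A good policy class alone is not enough (Jia et al. 2023; Krishnamurthy, Li and Sekhari 2025). Table 1 compares what is required.

| Work | Setting | Accuracy required | Also required |
|---|---|---|---|
| Dong et al. (2023) | offline | along the comparator | value class, behavior distribution |
| Xie et al. (2023) | online | everywhere | completeness, coverability |
| Li and Yang (2023) | online | along every policy | bounded eluder dimension |
| This paper | online | along the comparator | coverability; an error bound if inexact |

*Table 1: Assumptions of related guarantees.*

The closest framework is that of Appel and Kosoy (2025), whose hypotheses specify sets of outcome distributions. Our hypotheses are a special case. They bound regret by a decision-estimation coefficient, which they control for tabular problems and linear bandits, and their estimator is a betting market. Our contribution is the bound by coverability in large state spaces, at the optimal rate.

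We also borrow several tools:

- penalized values (Yu et al. 2020);
- testing one model with another's value function (Sun et al. 2019);
- experts that may abstain (Freund et al. 1997);
- pairwise total variation tests (Yatracos 1985);
- optimistic exponential weights (Zhang 2022).

Our exponential lower bounds use the hidden-label technique found in Jia et al. (2023, 2024) and Krishnamurthy, Li and Sekhari (2025).

## 3 Problem Setup

We consider an episodic MDP with horizon $H$, dynamics $T^\star$ and a fixed initial state $s_1$. The state and action spaces are finite but arbitrarily large. States are layered by time, and every episode ends in a terminal state $s_{H+1}$ of value zero. The reward $r\ge0$ is known, and the total reward from any state onward is at most $1$.

For dynamics $T$, let $\rho^\pi_T(s,a)$ be the probability that policy $\pi$ visits $(s,a)$, and write $Tg(s,a)=\mathbb E_{s'\sim T(s,a)}[g(s')]$. Let $J(\pi)$ be the true value of $\pi$.

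The learner runs $K$ episodes. Let $J_k$ be the expected return of episode $k$ given the earlier episodes, and let $\bar J=\frac1K\sum_kJ_k$. The regret against $\pi$ is $K(J(\pi)-\bar J)$. The number $\bar J$ is also the value of the uniform mixture of the $K$ randomized policies used, so a lower bound on it is also a sample complexity guarantee.

## 4 Main Results

A local model should say where it can be trusted. We attach this information to each policy–model pair. Corollary 6 will construct it from the pair alone.

**Definition 1.** A *candidate* is a triple $(\pi_i,T_i,e_i)$ consisting of a policy, a dynamics model and a claimed error bound $e_i:\mathcal S\times\mathcal A\to[0,1]$. Let
$$\Delta_i(s,a)=\big(\mathrm{TV}(T_i(s,a),T^\star(s,a))-e_i(s,a)\big)_+ .$$
The candidate is *valid* if $\Delta_i\equiv0$. Its *local error* is
$$\epsilon_i=\mathbb E^{\pi_i}_{T^\star}\Big[\min\Big\{1,\sum_{h=1}^He_i(s_h,a_h)\Big\}\Big].$$

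Setting $e_i(s,a)=1$ makes no claim at $(s,a)$. The learner receives $N$ candidates and does not know which of them are valid.

For a penalty $b:\mathcal S\times\mathcal A\to\mathbb R_+$, define by backward induction
$$Q_i^b=\operatorname{clip}_{[0,1]}\big(r+T_iV_i^b-3e_i-b\big),\qquad V_i^b(s)=\mathbb E_{a\sim\pi_i(s)}Q_i^b(s,a).\tag{1}$$
The *claimed value* of candidate $i$ is $v_i=V_i^0(s_1)$. It is computed without data. To cover candidates that are only nearly valid, let
$$\xi_i=\max_j\sum_{s,a}\rho^{\pi_j}_{T^\star}(s,a)\,\Delta_i(s,a),$$
which is zero for a valid candidate. We start with a simulation lemma. All proofs are in the Appendix.

**Lemma 2.** For every $i$, $\;v_i\ge J(\pi_i)-5\epsilon_i-\xi_i$.

It remains to earn the claimed value of the best valid candidate, although invalid candidates may claim more.

### 4.1 Testing Locally Accurate Models

Fix a state-action pair and drop it from the notation. A *bet against candidate $i$ with stake $\sigma\ge0$* is a function of the next state of the form
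$$x(s')=\sigma\big(T_ig-e_i-g(s')\big),\qquad g:\mathcal S\to[0,1].$$
A sum of bets against $i$ is again a bet against $i$, and the stakes add. Every bet satisfies
$$|x|\le2\sigma,\qquad \mathbb E_{s'\sim T^\star}[x(s')]\le\sigma\Delta_i.\tag{2}$$
Thus no bet against a valid candidate wins on average.

The next lemma is the core of the argument. It recovers any one candidate's overprediction through small bets against the whole population, for every possible next state.

**Lemma 3.** Fix $\eta\in(0,1/128]$, a distribution $p$ on $[N]$ with positive entries, and a state-action pair. There are numbers $b_1,\dots,b_N\ge0$ with
$$\sum_jp_jb_j\le\beta\triangleq128\,\eta\log(1/\eta)\tag{3}$$
that have the following property. For every $j\in[N]$, every $V:\mathcal S\to[0,1]$ and every $L\subseteq[N]$ with $p(L)\ge1-64\eta$, there are bets $x_i$ against $i$, with stakes at most $1/32$ and with $x_i=0$ for $i\notin L$, such that for all $s'$,
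$$\sum_ip_i\big(x_i(s')-4x_i(s')^2\big)\ge\eta\Big[(T_jV-3e_j-b_j)_+-V(s')\Big].\tag{4}$$

The numbers $b_j$ and the bets are computed from the candidates by two quadratic programs. We write $b_j(s,a)$ when the pair varies.

Algorithm 1 lowers a candidate's weight when bets against it win. It uses the function $\varphi(z)=2z^2/(1+z^2)$.

> **Algorithm 1: Online selection among local models**
>
> **Require:** candidates, step size $\eta$, switch $\lambda\in\{0,1\}$.
>
> Set $w_i=e^{\eta v_i}/N$. For episodes $k=1,\dots,K$:
>
> 1. Let $p=w/\sum_iw_i$ and draw $j\sim p$. Take $b_j(\cdot,\cdot)$ from Lemma 3 and let $V=V_j^{\lambda b_j}$. Set $Z_i=1$ for all $i$.
> 2. For $h=1,\dots,H$:
>    - Play $a_h\sim\pi_j(s_h)$ and let $L=\{i:Z_i\ge1/2\}$.
>    - If $p(L)\ge1-64\eta$, take the bets of Lemma 3 at $(s_h,a_h)$ for $j,V,L$. Otherwise set all $x_i=0$.
>    - Observe $s_{h+1}$ and set $Z_i\leftarrow Z_i-x_i(s_{h+1})+4x_i(s_{h+1})^2$ for all $i$.
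> 3. Set $w_i\leftarrow w_i\,\varphi(Z_i)\,e^{\eta v_i}$ for all $i$.

### 4.2 Best-in-Class Guarantee

The switch $\lambda$ selects one of two measures of the cost of exploration:
$$C_0=\sum_{s,a}\max_j\rho^{\pi_j}_{T^\star}(s,a),\qquad C_1=\sum_{s,a}\max_j\Big\{\rho^{\pi_j}_{T_j}(s,a)\,\mathbb I[e_j(s,a)<1]\Big\}.$$
The first is the coverability of Xie et al. (2023), restricted to the candidate policies and summed over layers. The second depends only on the candidates, so the learner can compute it.

**Theorem 4.** Fix $i\in[N]$, $\delta\in(0,1)$ and $\eta\in(0,1/128]$, and let $\iota=\log(4N/\delta^2)$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\bar J\ge J(\pi_i)-5\epsilon_i-\frac{\xi_i}{\eta}-\frac{\iota}{\eta K}-128\,C_\lambda\,\eta\log\frac1\eta.\tag{5}$$
In particular, let $C\ge\max\{1,C_\lambda\}$, $K\ge C\iota$ and $\eta=\frac1{128}\sqrt{\iota/(CK)}$. Then, with probability at least $1-\delta$,
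$$\bar J\ \ge\ \max_{i\text{ valid}}\big\{J(\pi_i)-5\epsilon_i\big\}-(133+\log K)\sqrt{\frac{C\iota}{K}}.\tag{6}$$

Bound (6) contains no error term for any other candidate. It also does not depend on the comparator's model at pairs the comparator never visits.

To prove the theorem, we show that the factors $\varphi(Z_i)$ shrink the total weight whenever claims exceed returns, while they do not hurt a valid candidate on average.

**Lemma 5.** Condition on the episodes before $k$, and let $Z_i$ denote the values at the end of episode $k$. Then
$$\mathbb E\Big[\sum_ip_i\varphi(Z_i)\Big]\le1-\eta\Big(\sum_ip_iv_i-J_k-C_\lambda\beta\Big),\tag{7}$$
$$\mathbb E\big[1/\varphi(Z_i)\big]\le1+\xi_i/4\quad\text{for every }i.\tag{8}$$

The proof of Lemma 5 has four parts.

i. Summing (4) along the trajectory telescopes to the claimed value minus the realized return, less the terms $b_j$.

ii. By (3), the terms $b_j$ average at most $\beta$ at each pair. Their expected total is therefore at most $C_\lambda\beta$.

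iii. If betting stops early, more than $64\eta$ of the weight has $Z_i<1/2$. The gap between $\varphi(z)$ and $z$ then pays for the rest of the episode. This step avoids an extra factor of $H$.

iv. The correction $4x_i^2$ makes $Z_i^{-2}$ a supermartingale for a valid candidate.

Theorem 4 then follows from Lemmas 2 and 5 by comparing one weight with the total.

**Policy and model classes.** Suppose the learner has finite classes $\Pi$ and $\mathcal T$ and no error bounds. Let $\hat\mu$ be any probability distribution on the state-action pairs of each layer, and let $\zeta\ge1$. Define
$$\begin{aligned}
\epsilon_\infty(T,\pi)&=\max\big\{\mathrm{TV}(T(s,a),T^\star(s,a)):\rho^\pi_T(s,a)>0\big\},\\
\epsilon_\rho(T,\pi)&=\sum_{s,a}\rho^\pi_{T^\star}(s,a)\,\mathrm{TV}(T(s,a),T^\star(s,a)),\\
\epsilon_\mu(T,\pi)&=\Pr\nolimits^\pi_T\big[\exists h:\ \rho^\pi_T(s_h,a_h)>\zeta\hat\mu(s_h,a_h)\big].
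\end{aligned}$$
The second quantity is the episodic form of the local dynamics error of Dong et al. If it is zero, then $\pi$ has the same trajectory law under $T$ and $T^\star$, so $\epsilon_\infty$ is zero too.

**Corollary 6.** Let $\iota'=\log(2|\Pi||\mathcal T|/\delta)$. With suitable candidates, Algorithm 1 achieves each of the following with probability at least $1-\delta$.

(a) Given $C\ge\sum_{s,a}\max_{\pi\in\Pi}\rho^\pi_{T^\star}(s,a)$,
$$\bar J\ge\max_{\pi,T}\big\{J(\pi)-20H\epsilon_\infty(T,\pi)\big\}-\tilde O\big(\sqrt{C\iota'/K}\big).$$

(b) For any $\hat\mu$ and $\zeta$, in any environment,
$$\bar J\ge\max_{\pi,T}\big\{J(\pi)-20H\epsilon_\infty(T,\pi)-5\epsilon_\mu(T,\pi)\big\}-\tilde O\big(\sqrt{\zeta H\iota'/K}\big).$$

(c) Suppose $\rho^\pi_{T^\star}\le\zeta\hat\mu$ for all $\pi\in\Pi$, and let $\alpha\in(0,1)$. After $K=\tilde O(\zeta H\iota'/\alpha^2)$ episodes, $\bar J\ge J(\pi)-\alpha$ for every $\pi$ with $\min_T\epsilon_\rho(T,\pi)\le\alpha^3/\tilde O(\zeta^2H^3)$.

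In (b), $\hat\mu$ need not approximate any real distribution. It only determines which comparators count as covered.

### 4.3 Illustrative Example and Lower Bounds

Consider a *lock* with actions $\{0,1\}$ and a secret $\theta\in\{0,1\}^{H-1}$. A latent bit starts good and stays good as long as $a_h=\theta_h$. Once bad, it stays bad. In each of layers $2,\dots,H-1$ the states are labels in $[M]$, split into an unknown good set and bad set. The state is uniform on the set that matches the bit. Layer $H$ reveals the bit and pays $1$ if it is good. Any set of policies has $C_0\le4H$.

Suppose each candidate guesses $\theta$ and the good sets, and claims exactness only along its own predicted trajectories. One guess is right. Treating the candidates as bandit arms costs order $N$ episodes. Maximum likelihood can discard the right candidate after one wrong action, since its predictions there are arbitrary. Algorithm 1 reaches any constant accuracy in $\tilde O(H\log N)$ episodes.

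The lock also marks the limits of the result.

**Theorem 7.** Each statement below describes a family of MDPs. For every learner, the stated bound holds in some member of the family.

(a) *The rate is optimal.* Let $A\ge2$, $N=A^m$ and $K\ge mA$. There is a family with $N$ candidates and $C_0,C_1\le A+3$, in which some candidate has $T_i=T^\star$ and $e_i\equiv0$, such that
$$\mathbb E\bar J\le J(\pi_i)-\frac1{32}\sqrt{\frac{A\log N}{K\log A}}.$$

(b) *The local error term is necessary.* Let $\epsilon\in(0,1]$, $H\ge5$ and $K\le2^{H-4}$. There is a family with at most $2^H$ candidates, all valid with $\epsilon_i=\epsilon$, and with $C_0,C_1\le6H$, such that $\mathbb E\bar J\le\max_iJ(\pi_i)-\epsilon/2$.

(c) *Small error along the comparator is not sufficient.* Let $\alpha>0$, $H\ge5$ and $K\le2^{H-4}$. There is a family with one model $T$ and $2^{H-1}$ policies of coverability at most $4H$. In each member, some policy $\pi$ has $J(\pi)=1$, and $\mathrm{TV}(T,T^\star)\le\alpha$ at every pair $\pi$ visits under $T^\star$. Nevertheless $\mathbb E\bar J\le1/2$.

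Part (c) explains the definition of $\epsilon_\infty$. Accuracy wherever the model *predicts* the policy will go is sufficient. Accuracy wherever the policy *really* goes is not, however small the positive error. The extra assumption in Corollary 6(c) limits how strongly policies can concentrate on small hidden sets, which is what causes this failure.

Finally, interaction cannot be replaced by offline data.

**Proposition 8.** Let $H\ge3$ and $n\le\frac18e^{(H-2)/18}$. There are two policies, one model $T$ and a family of MDPs with the following properties. In each MDP, one of the two policies satisfies $\epsilon_\rho(T,\pi)=0$, and its occupancy is at most four times that of the uniform policy. Any learner given only $n$ trajectories of the uniform policy returns, in some MDP, a policy of expected value at most $J(\pi)-1/24$.

So the value-class term in the offline bound of Dong et al. cannot simply be deleted.

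## 5 Conclusion

Several questions remain. Algorithm 1 keeps a weight for every candidate, and we have no oracle-efficient version. We have not determined the best constant in front of $\epsilon_i$, and we do not know whether the tolerance in Corollary 6(c) is tight.

The main finding is that, under coverability, a model correct only along one good policy gives the same minimax regret as a globally correct model, up to logarithmic factors.

## A Missing Proofs

### A.1 Proof of Lemma 2

Let $Q^{\pi_i}$ be the true action-value function. Put $D(s,a)=(Q^{\pi_i}-Q_i^0)_+(s,a)$ and $D(s)=\mathbb E_{a\sim\pi_i(s)}D(s,a)$.

If $Q_i^0(s,a)=1$, then $D(s,a)=0$. Otherwise
$$Q_i^0\ge r+T_iV_i^0-3e_i\ge r+T^\star V_i^0-4e_i-\Delta_i.$$
In both cases $D\le\min\{1,\,4e_i+\Delta_i+T^\star D\}$.

Run $\pi_i$ in the true MDP. Let $\tau$ be the first step at which the running sum of $e_i$ reaches $1$, with $\tau=H+1$ if there is none. Use the second bound on $D$ before $\tau$ and the first at $\tau$:
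$$J(\pi_i)-v_i\le\mathbb E\Big[4\sum_{h<\tau}e_i(s_h,a_h)+\mathbb I[\tau\le H]\Big]+\xi_i\le5\epsilon_i+\xi_i.\qquad\blacksquare$$

### A.2 Proof of Lemma 3

For $i\ne l$, let $c_{il}=\mathrm{TV}(T_i,T_l)-e_i-e_l\le1$. A positive value means that the two claims contradict each other.

**Step 1: Defining $b_j$.** Let $(u,z)\in[0,1]^{2N}$ minimize $\sum_ip_iu_i^2$ subject to
$$u_i+z_i+u_l+z_l\ge c_{il}\quad(i\ne l),\qquad\sum_ip_iz_i\le64\eta.\tag{9}$$
Let $G_0$ be the minimum and let $R_i=e_i+u_i+z_i$. Then
$$\mathrm{TV}(T_i,T_l)\le R_i+R_l\quad\text{for all }i,l.\tag{10}$$
With $P_j=p(\{i:R_i\le R_j\})$, define
$$b_j=\Big(3u_j-\frac{G_0}{128\eta}\Big)_++3z_j+\min\Big\{1,\frac{128\eta}{P_j}\Big\}.$$

**Step 2: Proving (3).** We average the three terms under $p$.

If $G_0=0$, the first term vanishes. Otherwise the inequality $(a-t)_+\le a^2/(4t)$ bounds its average by $288\eta$. The second term averages at most $192\eta$.

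For the third term, order the candidates by increasing $R_j$. Then $P_j\ge p_1+\dots+p_j$, so the average is at most
$$\int_0^1\min\{1,128\eta/t\}\,dt=128\eta\Big(1+\log\frac1{128\eta}\Big).$$
Since $288+192+128\le128\log128$, inequality (3) follows.

Now fix $j,V,L$. If $T_jV-3e_j-b_j\le0$, zero bets satisfy (4). Otherwise $b_j<1$, and hence $P_j>128\eta$. We assume this from here on.

**Step 3: Bets on contradictions.** Let $y\in\mathbb R^L$ minimize $\sum_{i\in L}p_iy_i^2$ subject to $y_i+y_l\ge c_{il}$ for distinct $i,l\in L$. Let $G$ be the minimum.

The KKT conditions give symmetric multipliers $m_{il}\ge0$ such that $p_iy_i=\sum_lm_{il}$, and such that $m_{il}>0$ only if $y_i+y_l=c_{il}$. The first property gives $y_i\ge0$, and the second then gives $y_i\le1$. Moreover,
$$G=\sum_{i<l}m_{il}(y_i+y_l)=\sum_{i<l}m_{il}c_{il}.$$
Extending $y$ by zero and taking $z$ to be the indicator of the complement of $L$ gives a feasible point of (9). Hence $G\ge G_0$.

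For $i<l$, let $g_{il}(s')=\mathbb I[T_i(s')>T_l(s')]$ and $g_{li}=1-g_{il}$. For $i\in L$, set
$$x_i'=\frac1{64p_i}\sum_lm_{il}\big(T_ig_{il}-e_i-g_{il}\big),$$
and set $x_i'=0$ otherwise. This is a bet with stake $y_i/64$.

The brackets for $(i,l)$ and $(l,i)$ sum to the constant $c_{il}$. Therefore, at every $s'$,
$$\sum_ip_ix_i'=\frac G{64},\qquad8\sum_ip_i(x_i')^2\le8\sum_{i\in L}p_i\Big(\frac{y_i}{32}\Big)^2=\frac G{128}.\tag{11}$$

**Step 4: Bets on the value function.** Let $I=\{i\in L:R_i\le R_j\}$ and $q=p(I)$. Then $q\ge P_j-64\eta\ge P_j/2\ge64\eta$. Set
$$x_i''=\mathbb I[i\in I]\,\frac\eta q\,\big(T_iV-e_i-V\big),$$
a bet with stake at most $1/64$.

For $i\in I$, inequality (10) gives $T_iV-e_i\ge T_jV-2R_i-R_j\ge T_jV-3R_j$. Hence
$$\sum_ip_ix_i''\ge\eta\,(T_jV-3R_j-V),\qquad8\sum_ip_i(x_i'')^2\le\frac{32\eta^2}q\le\frac{64\eta^2}{P_j}.\tag{12}$$

**Step 5: Proving (4).** Take $x_i=x_i'+x_i''$, which has stake at most $1/32$. Since $4x_i^2\le8(x_i')^2+8(x_i'')^2$, the bounds (11) and (12) and $G\ge G_0$ give
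$$\sum_ip_i(x_i-4x_i^2)\ge\eta\Big(T_jV-3e_j-3u_j+\frac{G_0}{128\eta}-3z_j-\frac{64\eta}{P_j}-V\Big).$$
The right side is at least $\eta\,(T_jV-3e_j-b_j-V)$. $\blacksquare$

### A.3 Proof of Lemma 5

All bets satisfy $|x_i|\le1/16$, and $Z_i$ changes only when $Z_i\ge1/2$. Thus $Z_i\ge7/16$ throughout.

**Step 1: Telescoping.** Let $\tau$ be the first step at which $p(L)<1-64\eta$, with $\tau=H+1$ if there is none. No $Z_i$ changes from step $\tau$ on. Write $Q=Q_j^{\lambda b_j}$. By (1),
$$Q-r\le(T_jV-3e_j-b_j)_++(1-\lambda)b_j.$$
Summing (4) over the steps before $\tau$ therefore gives
$$\sum_ip_iZ_i\le1-\eta\sum_{h<\tau}\Big[\big(Q-r-(1-\lambda)b_j\big)(s_h,a_h)-V(s_{h+1})\Big].$$

The event $\{h<\tau\}$ is determined before $a_h$ is drawn. In expectation we may therefore replace $Q(s_h,a_h)$ by $V(s_h)$. The $V$ terms then telescope to $V(s_1)-V(s_\tau)$, and $V(s_\tau)\le\mathbb I[\tau\le H]$.

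If $\tau\le H$, the candidates with $Z_i<1/2$ have weight above $64\eta$. By Lemma 9(a),
$$\sum_ip_i\varphi(Z_i)\le\sum_ip_iZ_i-4\eta\,\mathbb I[\tau\le H].$$
This absorbs the term $\eta V(s_\tau)$. Since $r$ and $b_j$ are nonnegative, we may extend their sums to the whole episode and obtain
$$\mathbb E\sum_ip_i\varphi(Z_i)\le1-\eta\Big(\sum_jp_j\Big[V_j^{\lambda b_j}(s_1)-(1-\lambda)\sum_{s,a}\rho^{\pi_j}_{T^\star}(s,a)\,b_j(s,a)\Big]-J_k\Big).\tag{13}$$

**Step 2: Proving (7) for $\lambda=0$.** The numbers $b_j(s,a)$ do not depend on the trajectory. By (3),
$$\sum_jp_j\sum_{s,a}\rho^{\pi_j}_{T^\star}(s,a)\,b_j(s,a)\le\sum_{s,a}\max_l\rho^{\pi_l}_{T^\star}(s,a)\sum_jp_jb_j(s,a)\le C_0\beta.$$
Substituting into (13) proves (7).

**Step 3: Proving (7) for $\lambda=1$.** Where $e_j=1$, both $Q_j^0$ and $Q_j^{b_j}$ vanish. Clipping is monotone and 1-Lipschitz, so
$$0\le Q_j^0-Q_j^{b_j}\le\mathbb I[e_j<1]\,b_j+T_j\big(V_j^0-V_j^{b_j}\big).$$
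Unrolling under $T_j$ and $\pi_j$ gives
$$v_j-V_j^{b_j}(s_1)\le\sum_{s,a}\rho^{\pi_j}_{T_j}(s,a)\,\mathbb I[e_j(s,a)<1]\,b_j(s,a).$$
As in Step 2, the average over $j\sim p$ is at most $C_1\beta$. Substituting into (13) proves (7).

**Step 4: Proving (8).** Condition on everything up to and including $a_h$. If $Z_i<1/2$, it does not change. Otherwise Lemma 9(b) and (2) bound the expected increase of $Z_i^{-2}$ by
$$2Z_i^{-3}\,\mathbb E[x_i]\le16\cdot\frac{\Delta_i(s_h,a_h)}{32}.$$
Summing over $h$ gives $\mathbb E[Z_i^{-2}]\le1+\xi_i/2$. Since $1/\varphi(z)=(1+z^{-2})/2$, inequality (8) follows. $\blacksquare$

### A.4 Proof of Theorem 4

Let $w_k$ and $p_k$ be the weights and distribution at the start of episode $k$. Let $\varphi_{k,l}$ be the value of $\varphi(Z_l)$ at its end. Define $W_k=\sum_lw_{k,l}e^{-\eta v_l}$, so that $W_1=1$.

By Jensen's inequality, $\sum_lw_{k,l}\le W_k\,e^{\eta\langle p_k,v\rangle}$. Also,
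$$W_{k+1}=\Big(\sum_lw_{k,l}\Big)\sum_lp_{k,l}\varphi_{k,l}.$$
Using (7) and $1-t\le e^{-t}$, we get
$$\mathbb E[W_{k+1}\mid\text{episodes before }k]\le W_k\,e^{\eta(J_k+C_\lambda\beta)}.$$

Thus $W_{k+1}\exp\big(-\eta\sum_{t\le k}(J_t+C_\lambda\beta)\big)$ is a nonnegative supermartingale that starts at $1$. By (8), so is $e^{-k\xi_i/4}\prod_{t\le k}\varphi_{t,i}^{-1}$. By Markov's inequality, with probability at least $1-\delta$ both are at most $2/\delta$ at $k=K$.

On this event,
$$\frac{e^{\eta Kv_i}}N\cdot\frac\delta2\,e^{-K\xi_i/4}\ \le\ \frac{e^{\eta Kv_i}}N\prod_{k\le K}\varphi_{k,i}\ \le\ W_{K+1}\ \le\ \frac2\delta\,e^{\eta K(\bar J+C_\lambda\beta)}.$$
Taking logarithms gives
$$\bar J\ge v_i-\frac{\xi_i}{4\eta}-\frac\iota{\eta K}-C_\lambda\beta.$$
Lemma 2 and $1+1/(4\eta)\le1/\eta$ yield (5).

For (6), apply (5) to the maximizing valid candidate, which does not depend on the data. The chosen $\eta$ satisfies $128\le1/\eta\le128K$. The last two terms of (5) therefore total at most $(128+\log128+\log K)\sqrt{C\iota/K}$. $\blacksquare$

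### A.5 Proof of Corollary 6

Throughout, we couple the trajectories of $\pi$ under $T$ and $T^\star$. While they agree, we use the same actions and a maximal coupling of the transitions. They separate with probability at most $\min\{H\epsilon_\infty,\epsilon_\rho\}$.

**Part (b).** For each $(\pi,T)$, let $U=\{(s,a):0<\rho^\pi_T(s,a)\le\zeta\hat\mu(s,a)\}$. For each $\kappa\in\{2^{-l}:0\le l\le\lceil\log_2(HK)\rceil\}$, form the candidate with $e=\kappa$ on $U$ and $e=1$ elsewhere. Then $C_1\le\zeta H$.

The smallest grid value $\kappa\ge\epsilon_\infty(T,\pi)$ gives a valid candidate, and it satisfies $\kappa\le2\epsilon_\infty+1/(HK)$. If the coupled trajectories agree and stay in $U$, the sum of $e$ is at most $H\kappa$. So this candidate has $\epsilon_i\le2H\kappa+\epsilon_\mu$. Apply (6) with $\lambda=1$. If $K<\zeta H\iota$, the claim is trivial.

**Part (a).** Repeat this argument with $U=\{\rho^\pi_T>0\}$ and $\lambda=0$.

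**Part (c).** Let $t=\alpha/(20H)$ and $U=\{\rho^\pi_T\ge t\hat\mu\}$. Set $e=0$ on $U$ and $e=1$ elsewhere. Take $\lambda=0$, and note that $C_0\le\zeta H$.

The trajectory under $T$ leaves $U$ with probability at most $tH$, so $\epsilon_i\le\epsilon_\rho+\alpha/20$. The coupling also gives $\sum_{s,a}\rho^\pi_T\,\mathrm{TV}(T,T^\star)\le(H+1)\epsilon_\rho$. Hence
$$\xi_i\le\zeta\sum_{U}\hat\mu\,\mathrm{TV}(T,T^\star)\le\frac\zeta t(H+1)\epsilon_\rho\le\frac{40\zeta H^2\epsilon_\rho}\alpha.$$

Choose $\eta\le1/128$ with $128\zeta H\eta\log(1/\eta)=\alpha/4$, so that $\eta=\alpha/\tilde O(\zeta H)$. Take $K\ge4\iota/(\eta\alpha)$. The loss in (5) is then at most $3\alpha/4+45\zeta H^2\epsilon_\rho/(\alpha\eta)$. This is at most $\alpha$ when $\epsilon_\rho\le\alpha^2\eta/(180\zeta H^2)$. Apply (5) to the pair of highest value that meets this condition. $\blacksquare$

### A.6 Proof of Theorem 7

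**Part (a).** Take $H=3$. The first step leads to one of $m$ contexts uniformly at random. In context $x$, action $a\in[A]$ leads to a state of reward $1$ with probability $\frac12+\gamma\,\mathbb I[a=\theta_x]$, and otherwise to a state of reward $0$. Here $\gamma=\frac18\sqrt{mA/K}$.

For each $\theta\in[A]^m$, include the exact model with $e\equiv0$. Its policy plays $\theta_x$ in context $x$ and a fixed action at steps 1 and 3. Then $C_0,C_1\le A+3$.

Draw $\theta$ uniformly. Fix $x$, and condition on the context sequence and the other coordinates of $\theta$. Suppose $x$ occurs $t$ times, and let $n_a$ count the plays of $a$ in $x$. Let $P_a$ be the law of the interaction when $\theta_x=a$, and let $P_0$ be the law when no action is favored in $x$. Then
$$\mathrm{KL}(P_0\|P_a)=-\tfrac12\log(1-4\gamma^2)\,\mathbb E_0n_a\le4\gamma^2\,\mathbb E_0n_a.$$
By Pinsker's and Jensen's inequalities,
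$$\frac1A\sum_a\mathbb E_an_a\le\frac tA+\gamma t\sqrt{\frac{2t}A}.$$

We have $\mathbb Et=K/m$ and $\mathbb Et^{3/2}\le\sqrt{\mathbb Et\,\mathbb Et^2}\le\sqrt2\,(K/m)^{3/2}$. So the expected fraction of optimal plays is at most $1/A+2\gamma\sqrt{K/(mA)}\le3/4$. The average loss is at least $\gamma/4$, which is the claim because $m=\log N/\log A$.

**Part (c).** Use the lock with the $2^{H-1}$ policies that play a fixed action sequence. Choose the set sizes so that both sets have at least $4HK^2$ labels and the bad set has at most $\alpha M$ labels. Let $T$ move to a uniform label at every step, except that from layer $H-1$ it moves to the good final state. The policy that plays $\theta$ has value $1$, and $\mathrm{TV}(T,T^\star)\le\alpha$ on the pairs it visits.

Draw $\theta$ and the sets uniformly. By Lemma 10, at a cost of $1/4$ in total variation we may assume that the labels are independent of everything else. Until its first success, the learner then sees only these labels and bad final states. It therefore succeeds at least once with probability at most $K2^{-(H-1)}\le1/4$.

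So in the real lock, some episode earns a reward with probability at most $1/2$. Some fixed choice of $\theta$ and the sets has $\mathbb E\bar J\le1/2$.

**Part (b).** Add a first step that enters a lock of horizon $H-1$ with probability $\epsilon$, and otherwise enters a deterministic chain with no reward. For each action sequence in the lock, form a candidate with $e=1$ in the lock. Give it the exact model and $e=0$ outside the lock. All candidates are valid, all have $\epsilon_i=\epsilon$, and $C_0,C_1\le6H$. The best candidate has value $\epsilon$.

Condition on which episodes enter the lock. Since $K2^{-(H-2)}\le1/4$, the argument for (c) shows that each entering episode succeeds with probability at most $1/2$, on average over the family. Hence $\mathbb E\bar J\le\epsilon/2$ in some member. $\blacksquare$

### A.7 Proof of Proposition 8

Let $\ell=H-2$. The first action selects one of two branches. Each branch has $\ell$ layers of $M$ labels, in which action $1$ pays $1/(2\ell)$ and action $0$ pays nothing. The last layer has a winning state that pays $1/2$ and a losing state that pays nothing.

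In the *safe* branch, labels are uniform and the episode always wins. In the *unsafe* branch, a latent counter records how often action $1$ has been played in the branch. The episode loses if the final count exceeds $2\ell/3$. The counter is hidden as in Lemma 10, with blocks of size at least $8Hn^2$. Either branch may be the safe one.

The model $T$ treats both branches as safe. Each of the two policies selects one branch and then always plays $1$. The policy for the safe branch has value $1$ and $\epsilon_\rho=0$, and its occupancy is at most four times that of the uniform policy. Every trajectory in the unsafe branch earns at most $5/6$.

By Hoeffding's inequality, some trajectory in the data loses with probability at most $ne^{-\ell/18}\le1/8$. Consider the reference law with independent labels, as in Lemma 10, and no losses. Whichever branch is safe, the law of the data, averaged over the labelings, is within $1/8+1/8$ of this reference law. The two data laws are therefore within $1/2$ of each other.

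Hence, in some member of the family, the returned policy selects the unsafe branch with probability at least $1/4$. Its expected loss is at least $\frac14\cdot\frac16=\frac1{24}$. $\blacksquare$

## B Helper Lemmas

**Lemma 9.**

(a) We have $\varphi(z)\le z$ for $z\ge0$, and $\varphi(z)\le z-1/16$ for $z\in[7/16,1/2]$.

(b) If $z\ge1/2$ and $|x|\le1/16$, then $(z-x+4x^2)^{-2}\le z^{-2}+2xz^{-3}$.

*Proof.* For (a), note that $z-\varphi(z)=z(1-z)^2/(1+z^2)$. This is nonnegative, and it is at least $7/80$ on $[7/16,1/2]$.

For (b), let $u=x/z$, so that $|u|\le1/8$ and $z-x+4x^2\ge z(1-u+2u^2)$. Then
$$(1-u+2u^2)^2(1+2u)=1+u^2(1+6u-4u^2+8u^3)\ge1.$$
So $(z-x+4x^2)^{-2}\le z^{-2}(1+2u)$, which is the claim. $\blacksquare$

**Lemma 10.** Suppose some layers of a latent MDP are displayed as follows. The set $[M]$ is partitioned into blocks of size at least $m$, one for each latent state. On entering a latent state, an index is drawn uniformly from its block. The learner sees the image of this index under a uniformly random permutation of $[M]$, drawn once and independently for each layer.

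Then, for any learner and any $K\le m$, the joint law of the observations, actions and latent states over $K$ episodes is within $HK^2/m$ in total variation of the following law. In each such layer, the labels shown are drawn uniformly without replacement from $[M]$, independently of the latent MDP.

*Proof.* For each layer, draw a uniformly random ordering of $[M]$. Build the permutation lazily by giving each new index the next label in this ordering. In the second process, show the next label at every visit. The two processes agree until some index repeats. There are at most $HK$ draws, and each repeats an earlier index with probability at most $K/m$. $\blacksquare$
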